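# The Price of Scale-free Design in $H_2$ Optimal Synchronization of Homogeneous Networks of Non-Introspective Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much $H_2$ performance is lost when a linear collaborative protocol is designed without knowledge of the network. The agents are identical, linear, stabilizable and detectable, with no poles in the open right half plane. Their relative measurements contain white noise, while the exchange between protocols is exact. The benchmark is the optimal centralized linear controller that knows the graph.

We construct graph-independent sequences of protocols, of growing order, that synchronize every network containing a directed spanning tree. In the limit, taken locally uniformly in the edge weights, one sequence attains the benchmark on undirected graphs. Another is within a factor $2$ on balanced directed graphs and within a factor $8N$ on general graphs with $N$ nodes. These bounds hold for every pair of agents.

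For two broad classes of agents, no linear time-invariant protocol of any order improves the factor $2$. Linear growth in $N$ is unavoidable for a first-order agent. With exact measurements, protocols of fixed order approach the benchmark on every graph with a spanning tree. For neutrally stable agents satisfying the usual LQG regularity conditions, a single protocol is within a factor $1+\varepsilon$ on all connected undirected graphs with a given degree bound.

## I. Introduction

Synchronization of a multi-agent system (MAS) with identical linear agents reduces to simultaneous stabilization over the Laplacian spectrum [2]. Many designs therefore use bounds on this spectrum. A protocol is *scale-free* if it is built from the agent model alone and synchronizes every network with a directed spanning tree. Such protocols are known for neutrally stable agents [3]. They exist for many more agents when the protocols are *collaborative*, that is, exchange internal variables over the network as in [4].

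Liu, Saberi, Stoorvogel and Nojavanzadeh [1] studied scale-free design under stochastic disturbances for non-introspective agents, which measure only relative outputs. They showed that the $H_2$ norm of the synchronization error can be made arbitrarily small, without the spectral information used in [5]. Their design needs a matched disturbance and a minimum-phase, left-invertible disturbance channel. It also needs exact measurements and unpenalized inputs. The recent adaptive designs in [6] treat bounded disturbances, again without measurement noise.

Outside this setting the best achievable error is typically positive. The question is then whether a scale-free protocol can compete with a controller that knows the network. Earlier work on positive optimal costs follows three lines.

1. *Protocols of prescribed structure.* Their $H_2$ cost on undirected graphs is computed in [8]. Minimizing it is a nonconvex problem, and [7] gives suboptimal gains that use the extreme nonzero Laplacian eigenvalues. An exact solution for a related problem, with a constraint on the average of the agents, is given in [9].
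2. *Local approximation of centralized controllers.* Truncation [10], graph filters [11] and system level synthesis [12] give near-optimal distributed controllers. These are computed from a model of the particular network.
3. *Coherence limits.* The growth of the error variance with network size is determined on lattices in [13], [14].

We are not aware of a result comparing scale-free protocols for general agents with the centralized optimum. We make this comparison through a cost ratio, as Langbort and Delvenne [15] did for design with limited plant information. The only standing assumption on the agents is the one needed for scale-free synchronization itself. The following ratios are approached as a tuning parameter grows.

| Measurements | Graphs (with a spanning tree) | Ratio achieved | Lower bound |
|---|---|---|---|
| exact | all | $1$ | $1$ |
| noisy | undirected | $1$ | $1$ |
| noisy | balanced | $2$ | $2$, for the agents in Theorem 3 |
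| noisy | all with $N$ nodes | $8N$ | $N/4$, for a first-order agent |

The lower bound $2$ applies to every agent in the full-state coupling theorem of [1] with a nonzero disturbance matrix. It holds even on a ring of known length in which only two edge weights are unknown.

As in [1], synchronization never depends on the tuning, but the tuning needed for a given accuracy does depend on the graph. On balanced graphs it depends only on bounds for the connectivity and the degrees. Theorem 4 removes the connectivity bound for regular neutrally stable agents on undirected graphs.

The proofs rest on a convex description of scale-free design. Up to closure, the achievable closed loops are the *holomorphic* solutions of one linear equation, whose variable is the Laplacian eigenvalue $\lambda$. The centralized optimum is the least-norm solution and involves $\bar\lambda$. The factor $2$ is the cost of replacing it by a holomorphic solution. This replacement borrows the idea of passing from Tikhonov to Lavrentiev regularization [17].

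### Notations and Background

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for an induced matrix norm or a Hilbert space norm. Inner products are linear in the first argument. The imaginary unit is $\mathrm i$, and $\mathbb C_+$ is the open right half plane. A matrix $A$ is *neutrally stable* if $e^{At}$ is bounded for $t\ge0$.

Spaces $H_2$ of transfer matrices are complex. An element is *real* if its impulse response is real. The set of real, rational, stable, strictly proper matrices is $RH_2$. We use the Youla parameterization and the solution of the regular $H_2$ problem as presented in [16].

A weighted directed graph is identified with its Laplacian $L=[\ell_{ij}]$, so $\ell_{ij}\le0$ for $i\neq j$ and $L\mathbf 1=0$. Let $\mathbb G$ be the set of graphs with $N\ge2$ nodes that contain a directed spanning tree. Its *balanced* members ($\mathbf 1^TL=0$) form $\mathbb G_b$, and its *undirected* members ($L=L^T$) form $\mathbb G_u$. For $\beta,d>0$, put
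$$\mathbb G_b(\beta,d)=\{L\in\mathbb G_b:\ \ell_{ii}\le d\text{ for all }i,\ \ c^TLc\ge\beta|c|^2\text{ for all }c\perp\mathbf 1\}.$$
This set places no restriction on $N$. A *compact* set of graphs is a compact set of Laplacians of one size.

Let the columns of $U$ be a real orthonormal basis of $\mathbf 1^\perp$, and let $\bar L=U^TLU$. Then $U^TL=\bar LU^T$. For $L\in\mathbb G$, the eigenvalues of $\bar L$ are the nonzero eigenvalues of $L$ and lie in $\mathbb C_+$.

A *ring* on $N\geq3$ nodes is a graph $L=t_+(I-Z)+t_-(I-Z^T)$, where $Z$ is the cyclic shift, $t_\pm\ge0$, and the total weight $t=t_++t_-$ is positive. It is balanced, $L$ is normal, and the nonzero eigenvalues are
$$\lambda_k=t\Big(1-\cos\frac{2\pi k}{N}\Big)+\mathrm i\,(t_+-t_-)\sin\frac{2\pi k}{N},\qquad k=1,\dots,N-1.\tag{1}$$
As the weights vary, $\lambda_1$ fills the sector $|\arg\lambda|\le\pi/2-\pi/N$.

## II. Problem formulation

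The network consists of $N$ agents
$$\dot x_i=Ax_i+Bu_i+E\omega_i,\qquad y_i=Cx_i+D\omega_i,\qquad z_i=C_zx_i+D_zu_i,\tag{2}$$
with state $x_i\in\mathbb R^n$ and performance output $z_i$. Agent $i$ measures
$$\zeta_i=\sum_j\ell_{ij}y_j+v_i.\tag{3}$$
The signals $\omega_i,v_i$ are independent white noises of unit intensity. We speak of *exact measurements* when $v$ is absent. The model of [1] has exact measurements, $D=0$ and $z_i=x_i$.

All agents run the same finite-dimensional protocol $K$:
$$\dot x_{K,i}=A_Kx_{K,i}+B_K\zeta_i+C_K\sum_j\ell_{ij}\xi_j,\qquad \xi_i=H_Kx_{K,i},\qquad u_i=F_Kx_{K,i}.\tag{4}$$
This is the architecture of [1], with no restriction on the dimension of the message $\xi_i$. We call $K$ *scale-free* if, without noise, $x_i-x_j\to0$ and $x_{K,i}-x_{K,j}\to0$ for every $L\in\mathbb G$ and all initial conditions.

**Assumption 1.** The pair $(A,B)$ is stabilizable, $(C,A)$ is detectable, and $A$ has no eigenvalue in $\mathbb C_+$.

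This is necessary for a scale-free protocol to exist [1], and we assume it throughout.

For real $c\perp\mathbf 1$, write $z[c]=\sum_ic_iz_i$, and similarly for other signals. Let $J_K(L,c)$ be the squared $H_2$ norm from all noises to $z[c]$. For $c=e_i-e_j$ it is the steady-state value of $\mathbf E|z_i-z_j|^2$.

A *centralized controller* is any strictly proper, finite-dimensional, linear time-invariant system from $(\zeta_1,\dots,\zeta_N)$ to $(u_1,\dots,u_N)$ that, without noise, achieves $x_i-x_j\to0$ and $u_i-u_j\to0$ for all initial conditions. It may depend on $L$ and $c$. Let $J^*(L,c)$ be the infimum of the cost over these controllers. Clearly $J_K\ge J^*$.

**Problem 1.** Given $\mathbb F\subseteq\mathbb G$ and $\gamma\ge1$, the *scale-free $\gamma$-optimal $H_2$ synchronization problem on $\mathbb F$* is to find scale-free protocols $K_\rho$, $\rho=1,2,\dots$, with the following property. For every compact $\mathbb K\subseteq\mathbb F$ and every $\varepsilon>0$, all sufficiently large $\rho$ satisfy
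$$J_{K_\rho}(L,c)\le\gamma J^*(L,c)+\varepsilon|c|^2\qquad\text{for all }L\in\mathbb K,\ c\perp\mathbf 1.\tag{5}$$

**Remark 1.** Uniformity over compact sets ensures that a chosen tuning tolerates small changes in the edge weights. Summing (5) over several vectors $c$ gives the same ratio for aggregate costs, such as the deviation from the average or a weighted sum over edges.

## III. $H_2$ optimal synchronization: solvability conditions and protocol design

Consider one agent with measurement $\mu y+v$, where $\mu>0$. Let $\phi(\mu)$ be the infimum of the squared $H_2$ norm from $(\omega,v)$ to $z$ over strictly proper stabilizing controllers. Let $\phi_\infty$ be the corresponding infimum when $y$ is measured exactly.

### A. Exact measurements

> **Protocol 1.** Choose $F,H$ with $A+BF$ and $A-HC$ Hurwitz, and choose $\alpha>0$. Agent $i$ sends $\xi_i=\chi_i$ and runs
> $$\begin{aligned}\dot{\hat x}_i&=A\hat x_i+B\textstyle\sum_j\ell_{ij}u_j+H\eta_i,&\eta_i&=\zeta_i-C\hat x_i,\\ \dot\chi_i&=A\chi_i+Bu_i+\alpha\big(\hat x_i-\textstyle\sum_j\ell_{ij}\chi_j\big),\qquad&u_i&=F\chi_i.\end{aligned}\tag{6}$$

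This is the partial-state coupling structure of [1], with the gains left free. Its order is $2n$.

**Theorem 1.** *Let Assumption 1 hold and let the measurements be exact. Then $J^*(L,c)=\phi_\infty|c|^2$ for every $L\in\mathbb G$. Protocol 1, with $F,H,\alpha$ depending only on the agent and on $\rho$, solves Problem 1 on $\mathbb G$ with $\gamma=1$.*

The proof uses two lemmas, which we state so that they also cover noisy measurements. For a protocol $K$ and $\lambda\in\mathbb C_+$, the *mode system* consists of one agent and the controller
$$\dot x_K=(A_K+\lambda C_KH_K)x_K+B_K(\lambda y+v),\qquad u=F_Kx_K.$$
Let $T_K(\lambda)=(a_K(\lambda),b_K(\lambda))$ be its transfer matrices from $\omega$ and $v$ to $z$. Let $\mathcal H=\mathcal H_\omega\oplus\mathcal H_v$ be the $H_2$ space of such pairs. For any holomorphic $T:\mathbb C_+\to\mathcal H$, define
$$T(\bar L)=\frac1{2\pi\mathrm i}\oint(\lambda I-\bar L)^{-1}\otimes T(\lambda)\,d\lambda,\qquad J_T(L,c)=\|c^TU\,T(\bar L)\|^2.\tag{7}$$
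The contour encloses the spectrum of $\bar L$ in $\mathbb C_+$, and the norm is that of $\mathcal H^{N-1}$.

**Lemma 1.** *A protocol is scale-free if and only if its mode system is asymptotically stable for all $\lambda\in\mathbb C_+$. In that case $T_K$ is holomorphic and $J_K=J_{T_K}$. For exact measurements, $T_K$ is replaced by $(a_K,0)$.*

*If $\mathbb K$ is a compact subset of $\mathbb G$ or a set $\mathbb G_b(\beta,d)$, there are a constant $M$ and a compact $\mathcal D\subset\mathbb C_+$ such that, for every holomorphic $T$,*
$$J_T(L,c)^{1/2}\le M|c|\max_{\lambda\in\mathcal D}\|T(\lambda)\|,\qquad L\in\mathbb K.\tag{8}$$

*Proof.* Apply $U^T\otimes I$ to every stacked signal. Since $U^TL=\bar LU^T$, the result is the mode system with $\lambda$ replaced by $\bar L$, driven by white noise of unit intensity. It is stable exactly when the mode system is stable at each eigenvalue of $\bar L$. By (1), every point of $\mathbb C_+$ is such an eigenvalue for some graph.

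The impulse response of the mode system is holomorphic in $\lambda$ and decays exponentially, locally uniformly in $\lambda$. Thus $T_K$ is holomorphic, and the functional calculus gives $J_K=J_{T_K}$.

For (8) it suffices to find one contour on which the resolvents are uniformly bounded. For compact $\mathbb K$ this follows from continuity. For $L\in\mathbb G_b(\beta,d)$, the numerical range of $\bar L$ lies in $\{\operatorname{Re}\lambda\ge\beta,\ |\lambda|\le2d\}$. At distance $\beta/2$ from this set the resolvent has norm at most $2/\beta$. ∎

We next describe the closed loops of one agent with measurement $y+\tilde v$. Fix stabilizing gains $F,H$ and introduce
$$\dot{\tilde x}=A\tilde x+Bu+H\tilde\eta,\qquad\tilde\eta=y+\tilde v-C\tilde x,\qquad w=u-F\tilde x.\tag{9}$$
There are stable transfer matrices $T_0,T_1,T_2$, with $T_0$ strictly proper, such that
$$z=T_0\binom{\omega}{\tilde v}+T_1w,\qquad\tilde\eta=T_2\binom{\omega}{\tilde v}.\tag{10}$$
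By the Youla parameterization, the closed loops of strictly proper stabilizing controllers are exactly $T_0+T_1QT_2$ with $Q\in RH_2$.

Let $\mathcal V\subseteq\mathcal H$ be the closed complex span of the matrices $T_1QT_2$. Let $W=(W_1\ \ W_2)$ be the orthogonal projection of $\mathcal H_\omega\oplus\mathcal H_v$ onto $\mathcal V^\perp$, and put $f=WT_0$. Substitute $v=\mu\tilde v$. The closure of the closed loops for the measurement $\mu y+v$ is then the set of real solutions $(a,b)$ of
$$W_1a+\lambda W_2b=f\tag{11}$$
at $\lambda=\mu$.

On $\mathcal V^\perp$, put $S_k=(W_kW_k^*)^{1/2}$. Then $S_1^2+S_2^2=I$, so $S_1$ and $S_2$ commute. Polar decomposition gives partial isometries $V_k$ with
$$W_k=S_kV_k^*,\qquad W_kV_k=S_k.$$
All these operators preserve real elements. Let $\nu$ be the joint spectral measure of $(S_1,S_2)$ at the vector $f$. It is a finite measure on $\{(\sigma,\tau):\sigma,\tau\ge0,\ \sigma^2+\tau^2=1\}$.

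At $\lambda=\mu>0$, the least-norm solution of (11) is
$$T^{\rm opt}(\mu)=(W_1^*,\ \mu W_2^*)(S_1^2+\mu^2S_2^2)^{-1}f.\tag{12}$$
Consequently
$$\phi(\mu)=\|T^{\rm opt}(\mu)\|^2=\int\frac{d\nu}{\sigma^2+\mu^2\tau^2}.\tag{13}$$
In particular, $\phi$ is continuous and nonincreasing, and it is positive unless it vanishes identically.

**Lemma 2.** *Let $L\in\mathbb G$. Let $q_1,\dots,q_{N-1}\perp\mathbf 1$ be real orthonormal eigenvectors of $L^TL$, with eigenvalues $\mu_k^2>0$. Then*
$$J^*(L,c)=\sum_k(q_k^Tc)^2\phi(\mu_k)=\int c^T(\sigma^2I+\tau^2L^TL)^{-1}c\,d\nu,\tag{14}$$
*where the inverse is taken on $\mathbf 1^\perp$. For exact measurements, $J^*(L,c)=\phi_\infty|c|^2$.*

*Proof.* Write $Lq_k=\mu_kp_k$, so the $p_k$ are orthonormal. The states $x[q_k]$ are $N-1$ copies of the agent, with independent noises and measurements $\sum_ip_{ki}\zeta_i=\mu_ky[q_k]+\sum_ip_{ki}v_i$. Controlling them separately proves the upper bounds.

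Conversely, take a centralized controller. Let $a_j,b_j\in RH_2$ be the transfer matrices from $\omega_j,v_j$ to $z[c]$. Inject $v=(L\otimes I)\tilde v$, and attach a fictitious observer (9) to each agent.

Since $y_j+\tilde v_j=C\tilde x_j+\tilde\eta_j$, the observers and the controller form a copy of the closed-loop network, driven by $\tilde\eta$. In every free motion of this copy, $w[c]\to0$. Hence the transfer matrix $Q_j$ from $\tilde\eta_j$ to $w[c]$ belongs to $RH_2$. By (10),
$$\Big(a_j,\ \sum_i\ell_{ij}b_i\Big)=c_jT_0+T_1Q_jT_2.$$
This gives $\|a_j\|^2\ge c_j^2\phi_\infty$, which settles the exact case.

Now apply $W$, multiply by $q_{kj}$ and sum over $j$:
$$W_1\sum_jq_{kj}a_j+\mu_kW_2\sum_ip_{ki}b_i=(q_k^Tc)f.$$
The squared norms of the two sums add up to at least $(q_k^Tc)^2\phi(\mu_k)$. Summing over $k$ and using Bessel's inequality proves (14). ∎

*Proof of Theorem 1.* In the mode system of Protocol 1, the variable $\tilde x=\hat x/\lambda$ obeys (9) with $\tilde v=v/\lambda$ and $\tilde\eta=\eta/\lambda$. Moreover,
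$$\tfrac{d}{dt}(\chi-\tilde x)=(A-\alpha\lambda I)(\chi-\tilde x)-H\tilde\eta.$$
The eigenvalues are therefore those of $A+BF$, $A-HC$ and $A-\alpha\lambda I$. So the protocol is scale-free, and
$$(a_K,\lambda b_K)=T_0-T_1F(sI-A+\alpha\lambda I)^{-1}HT_2.$$
As $\alpha\to\infty$, the last term tends to zero in $H_2$, uniformly on $\operatorname{Re}\lambda\ge1/\rho$.

Let $a_0$ be the first component of $T_0$. We claim that $F,H$ can be chosen with $\|a_0\|^2\le\phi_\infty+1/\rho$. Take a stabilizing controller with cost strictly below this value. Append small multiples of $x$ and $u$ to $z$, and add small independent noises to all state and measurement coordinates. If these additions are small enough, that controller still meets the bound. The augmented problem is regular, so its optimal controller has the form (9) with $w=0$. Deleting the added channels cannot increase its cost, which proves the claim.

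Finally, choose $\alpha$ so that $\|a_K(\lambda)-a_0\|\le1/\rho$ on $\operatorname{Re}\lambda\ge1/\rho$. By (8), for large $\rho$,
$$J_{K_\rho}(L,c)^{1/2}\le\big((\phi_\infty+1/\rho)^{1/2}+M/\rho\big)|c|,\qquad L\in\mathbb K.$$
Lemma 2 completes the proof. ∎

**Remark 2.** Under Assumption 1, scale-free $H_2$ almost synchronization is thus possible exactly when $\phi_\infty=0$. This permits zeros on the imaginary axis. For $\ddot p+p=u+\omega$, $y=\dot p$, $z=(p,\dot p)$, the feedback $u=-ky$ has cost $1/k$. After fast low-pass filtering this gives $\phi_\infty=0$, despite the zero at the origin. The minimum-phase condition in the necessity part of [1, Theorem 2] must be read as allowing such zeros.

### B. Noisy measurements

> **Protocol 2.** Use (6) with $\alpha=1$ and $u_i=F\chi_i+w_i$, where
> $$\dot\psi_{i,0}=-\psi_{i,0}+\eta_i,\qquad\dot\psi_{i,k}=-\psi_{i,k}+\sum_j\ell_{ij}\psi_{j,k-1}\quad(1\le k\le r),$$
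> $$w_i=\sum_{k=1}^r(s+1)^{k+1}R_k(s)\,\psi_{i,k}.\tag{15}$$
> Here $R_k\in RH_2$ and $(s+1)^{k+1}R_k$ is proper, with a stable realization. Agent $i$ sends $\xi_i=(\chi_i,u_i,\psi_{i,0},\dots,\psi_{i,r-1})$.

This has the form (4). To state its performance, define
$$\kappa(L)=\sup_{t\ge0}\|(I-tL)(I+tL)^{-1}\|^2.$$

**Theorem 2.** *Let Assumption 1 hold. There are two sequences of scale-free protocols of the form of Protocol 2, depending only on the agent, with these properties.*

1. *The first solves Problem 1 on $\mathbb G_u$ with $\gamma=1$.*
2. *The second eventually satisfies (5), on each compact subset of $\mathbb G$, with $\gamma$ replaced by $1+\kappa(L)$. In particular, it solves Problem 1 on $\mathbb G_b$ with $\gamma=2$, and on the graphs in $\mathbb G$ with $N$ nodes with $\gamma=8N$.*
3. *These guarantees are uniform on $\mathbb G_u\cap\mathbb G_b(\beta,d)$ and $\mathbb G_b(\beta,d)$, respectively. On these sets the required $\rho$ is independent of $N$.*

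Call $T=(a,b):\mathbb C_+\to\mathcal H$ *admissible* if it is holomorphic, is real on $(0,\infty)$, and satisfies (11) for every $\lambda\in\mathbb C_+$. The next lemma is the convex description announced in the introduction.

**Lemma 3.** *The function $T_K$ is admissible for every scale-free protocol $K$. Conversely, every admissible function is a locally uniform limit of functions $T_{K_\rho}$, where each $K_\rho$ is a scale-free protocol of the form of Protocol 2.*

*Proof.* For real $\lambda>0$, the mode system is an agent with a stabilizing controller, so (11) holds. The identity theorem extends (11) to $\mathbb C_+$.

For the converse, let $K_0$ be Protocol 1 with $\alpha=1$, and write $\Lambda_\lambda(a,b)=(\lambda a,b)$. In the mode system of Protocol 2,
$$\eta=T_2\binom{\lambda\omega}{v},\qquad w=\sum_k\lambda^kR_k\eta.$$
Neither $\eta$ nor $\chi-\hat x/\lambda$ is affected by $w$. The filters therefore add only their own stable eigenvalues. So $K$ is scale-free for every choice of the $R_k$, and
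$$T_K(\lambda)=T_{K_0}(\lambda)+\Lambda_\lambda\sum_{k=1}^r\lambda^kT_1R_kT_2.\tag{16}$$

Given an admissible $T$, put
$$\Gamma(\lambda)=\lambda^{-1}\Lambda_\lambda^{-1}\big(T(\lambda)-T_{K_0}(\lambda)\big).\tag{17}$$
Subtracting the two instances of (11) gives $W\Gamma=0$. Thus $\Gamma$ is holomorphic with values in $\mathcal V$.

Its Taylor series at $\lambda=\rho$ has real coefficients and converges uniformly on the disc $|\lambda-\rho|\le\rho-1/\rho$. Truncate the series and expand it in powers of $\lambda$. Each coefficient can be approximated by $T_1QT_2$ with $Q\in RH_2$. We can give $Q$ any relative degree, because $Q/(1+\epsilon s)^k\to Q$ in $H_2$ as $\epsilon\downarrow0$.

By (16), we obtain $\|T_{K_\rho}-T\|\le1/\rho$ on the disc. These discs eventually contain each compact subset of $\mathbb C_+$. ∎

*Proof of Theorem 2.* The quantity $J_T^{1/2}$ is a seminorm in $T$. By Lemma 3 and (8), all three statements follow once we find admissible functions whose costs $J_T$ satisfy the asserted bounds.

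Formula (12) extends to an admissible function, since $\sigma^2+\lambda^2\tau^2\ne0$ on $\mathbb C_+$. If $L$ is symmetric, diagonalization and (14) give $J_{T^{\rm opt}}=J^*$. This proves 1).

For 2), define
$$g(\lambda)=(S_1+\lambda S_2)^{-1}f,\qquad T^\circ(\lambda)=\big(V_1g(\lambda),\ V_2g(\lambda)\big).\tag{18}$$
This is admissible because $\sigma+\lambda\tau\neq0$ on $\mathbb C_+$ and $W_kV_k=S_k$. Since the $V_k$ are contractions,
$$J_{T^\circ}(L,c)\le2\int\big|c^TU(\sigma I+\tau\bar L)^{-1}\big|^2d\nu.\tag{19}$$

Fix $\sigma>0$ and put $M_\pm=\sigma I\pm\tau L$. Because $U^TL=\bar LU^T$, the integrand equals $c^T(M_+^TM_+)^{-1}c$. Also,
$$2(\sigma^2I+\tau^2L^TL)=M_+^TM_++M_-^TM_-\le(1+\kappa(L))\,M_+^TM_+.$$
Inversion reverses this matrix inequality, so
$$2\big|c^TU(\sigma I+\tau\bar L)^{-1}\big|^2\le(1+\kappa(L))\,c^T(\sigma^2I+\tau^2L^TL)^{-1}c.$$
This extends to $\sigma=0$ by continuity. Integrating and using (14) gives $J_{T^\circ}\le(1+\kappa(L))J^*$.

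If $L$ is balanced, then $L+L^T\ge0$. Hence $M_-^TM_-\le M_+^TM_+$ and $\kappa(L)=1$. For any graph, $(I+tL)^{-1}$ is row stochastic and so has norm at most $\sqrt N$. Since $(I-tL)(I+tL)^{-1}=2(I+tL)^{-1}-I$, we get
$$1+\kappa(L)\le1+(1+2\sqrt N)^2\le8N.\qquad∎$$

**Remark 3.** The target $T^\circ$ is an average of optimal single-agent closed loops. Scalar integration and the spectral theorem give the improper integral
$$\big(a^\circ(\lambda),\lambda b^\circ(\lambda)\big)=\frac2\pi\int_0^\infty\frac{\lambda}{\lambda^2+\mu^2}\big(a^{\rm opt}(\mu),\mu b^{\rm opt}(\mu)\big)\,d\mu.\tag{20}$$

**Remark 4.** The cost does not see the average input. On a balanced graph, (15) gives $\sum_iw_i=0$. The average input is therefore independent of $\rho$ and has variance $O(1/N)$.

### C. Necessity

**Theorem 3.** *Let Assumption 1 hold and let the measurements be noisy.*

1. *Suppose that one of the following holds:*

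   *(a) $A$ is neutrally stable and $C_z(sI-A)^{-1}E$ has a pole on the imaginary axis;*

   *(b) $y_i=z_i=x_i$, $E\ne0$ and $\operatorname{im}E\subseteq\operatorname{im}B$.*

   *Then Problem 1 is solvable on $\mathbb G_b$ **if and only if** $\gamma\ge2$. More precisely, for every $\gamma<2$ there is a compact set $\mathbb K$ of rings such that every scale-free protocol satisfies*
   $$J_K(L,e_i-e_j)>\gamma J^*(L,e_i-e_j)$$
   *for some $L\in\mathbb K$ and some $i\neq j$.*

2. *For the agent $\dot x_i=-x_i+u_i+\omega_i$, $y_i=z_i=x_i$, and every $N\ge2$, there is a strongly connected graph with $N$ nodes on which every scale-free protocol satisfies*
   $$J_K(L,e_1-e_2)\ge\tfrac N4\,J^*(L,e_1-e_2).$$

Conditions (a) and (b) enter only through the following lemma.

**Lemma 4.** *There are constants $m_1,m_2>0$ such that $m_1/\mu\le\phi(\mu)\le m_2/\mu$ for $0<\mu\le1$ in case (a), and for $\mu\ge1$ in case (b).*

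*Proof.* By (13), it suffices to treat small $\mu$ in case (a) and large $\mu$ in case (b).

Let $G_z=C_z(sI-A)^{-1}E$ and $G_y=C(sI-A)^{-1}E+D$. Every closed loop satisfies $a=G_z+\mu bG_y$. The Cauchy–Schwarz inequality at each frequency gives
$$\phi(\mu)\ge\frac1{2\pi}\int_{\mathbb R}\frac{|G_z(\mathrm i\Omega)|^2}{1+\mu^2|G_y(\mathrm i\Omega)|^2}\,d\Omega.\tag{21}$$
In case (a), let $\mathrm i\Omega_0$ be a pole of $G_z$ and consider $\Omega\in[\Omega_0+\mu,\Omega_0+2\mu]$. All poles on the imaginary axis are simple. In case (b), consider $\Omega\in[\mu,2\mu]$. On these intervals $\mu|G_z|$ is bounded away from zero and $\mu|G_y|$ is bounded. This proves the lower bounds.

For the upper bound in case (a), use the mode system of Protocol 1 with $\alpha=1$ and $\lambda=\mu$. With $e=\mu x-\hat x$ and $\tilde e=x-\chi$,
$$\begin{aligned}\dot e&=(A-HC)e+\mu(E-HD)\omega-Hv,\\ \dot{\tilde e}&=(A-\mu I)\tilde e+e+E\omega,\\ \dot x&=(A+BF)x-BF\tilde e+E\omega,\qquad u=F(x-\tilde e).\end{aligned}$$
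Neutral stability gives $\|(sI-A+\mu I)^{-1}\|_{H_2}^2=O(1/\mu)$. The other blocks are stable with uniformly bounded norms. Thus the cost is $O(1/\mu)$.

In case (b), use the full-state controller of [1]:
$$\dot\chi=A\chi+Bu+(\mu x+v)-\mu\chi,\qquad u=-\mu B^TP\chi,$$
where $P>0$ solves $A^TP+PA-PBB^TP+I=0$. It is stabilizing for $\mu\ge1$. The error $e=x-\chi$ has dynamics $A-\mu I$. So each impulse response has $\|e\|_{L_2}^2=O(1/\mu)$ and starts from some $x(0)\in\operatorname{im}B$ independent of $\mu$. From
$$\tfrac d{dt}x^TPx\le-(\mu-1)|B^TPx|^2+\mu|B^TPe|^2$$
we obtain $\|B^TPx\|_{L_2}^2=O(1/\mu)$.

Split $x=x'+x''$ with $x'\in\operatorname{im}B$ and $B^TPx''=0$. Then $\|x'\|^2_{L_2}=O(1/\mu)$, $x''(0)=0$, and
$$\tfrac d{dt}(x'')^TPx''=-|x''|^2+2(x'')^TPAx'.$$
Hence $\|x''\|_{L_2}\le2\|PA\|\,\|x'\|_{L_2}$, which proves the upper bound. ∎

*Proof of Theorem 3.* Sufficiency in 1) is Theorem 2. We prove necessity in three steps.

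*Step 1: a pointwise inequality.* Let $K$ be scale-free. Put $\tilde a=V_1^*a_K$ and $\tilde b=V_2^*b_K$, so that $S_1\tilde a+\lambda S_2\tilde b=f$. With $g$ as in (18) and $h=(S_1+\lambda S_2)^{-1}(\tilde a-\tilde b)$, we have
$$\tilde a=g+\lambda S_2h,\qquad\tilde b=g-S_1h.\tag{22}$$
Define
$$\Phi(\lambda)=\langle h(\lambda),f\rangle=\langle(S_1+\bar\lambda S_2)h,g\rangle,\qquad\Delta^2=\|S_1h\|^2+|\lambda|^2\|S_2h\|^2.$$
The function $\Phi$ is holomorphic and is real on $(0,\infty)$. Moreover,
$$|\Phi|\le\sqrt2\,\Delta\|g\|,\qquad\Delta\le\|T_K\|+\sqrt2\,\|g\|.\tag{23}$$
Expanding (22) yields
$$\|T_K\|^2\ge\|\tilde a\|^2+\|\tilde b\|^2=2\|g\|^2-2\operatorname{Re}\Phi+4(\operatorname{Re}\lambda)\operatorname{Re}\langle S_2h,g\rangle+\Delta^2.$$

Write $\lambda=re^{\mathrm i\theta}$ with $0\le\theta<\pi/2$, and put $\delta=\pi/2-\theta$. Then $\operatorname{Re}\lambda\le r\delta$ and $|\operatorname{Re}\Phi-\operatorname{Im}(e^{\mathrm i\theta}\Phi)|\le\delta|\Phi|$. Therefore
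$$\|T_K\|^2+2\operatorname{Im}(e^{\mathrm i\theta}\Phi)\ge2\|g\|^2-2(2+\sqrt2)\delta\Delta\|g\|+\Delta^2\ge(2-12\delta^2)\|g\|^2.$$
Since $\sigma^2+r^2\tau^2\le|\sigma+\lambda\tau|^2\le(1+\delta)(\sigma^2+r^2\tau^2)$, formula (13) gives
$$(1-\delta)\phi(r)\le\|g\|^2\le\phi(r).$$
Using $\delta\le\pi/2$, we conclude that
$$\|T_K(re^{\mathrm i\theta})\|^2\ge(2-21\delta)\phi(r)-2\operatorname{Im}\big(e^{\mathrm i\theta}\Phi(re^{\mathrm i\theta})\big).\tag{24}$$

*Step 2: the last term has a bounded integral.* Fix $\gamma<2$, $N\ge3$ and $0<t_1<t_2$. Let $\mathbb K$ consist of the rings on $N$ nodes with total weight in $[t_1,N^2t_2]$. Choose $t_1,t_2$ so that the moduli of all nonzero eigenvalues lie in the range covered by Lemma 4. In either case of that lemma, $\Theta=\log(t_2/t_1)$ can be arbitrarily large.

Below, $M_N$ denotes constants that depend only on $N$ and the agent, and not on $K,t_1,t_2$.

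Suppose that $J_K\le\gamma J^*$ for all pairs of agents and all $L\in\mathbb K$. Sum over pairs. Since $\sum_{i<j}(e_i-e_j)(e_i-e_j)^T=NUU^T$ and $L$ is normal,
$$\sum_{k=1}^{N-1}\|T_K(\lambda_k)\|^2\le\gamma\sum_{k=1}^{N-1}\phi(|\lambda_k|).\tag{25}$$
The eigenvalues in (1) have moduli within a factor $M_N$ of each other. Lemma 4, (25) and (23) therefore give
$$|\Phi(\lambda)|\le M_N/|\lambda|\tag{26}$$
at every nonzero eigenvalue of every ring in $\mathbb K$.

Put $\delta_k=\pi\min(k,N-k)/N$, $r_k=2\sin\delta_k$ and $\theta_k=\pi/2-\delta_k$. The directed ring with $t_+=t$ and $t_-=0$ has $\lambda_k=tr_ke^{\pm\mathrm i\theta_k}$. Apply Cauchy's theorem to $\Phi$ on the region
$$t_1r_k\le|\lambda|\le t_2r_k,\qquad0\le\arg\lambda\le\theta_k.$$
Each point $\lambda$ of this region is the eigenvalue $\lambda_1$ of a ring with total weight $2\operatorname{Re}\lambda/r_1^2\in[t_1,N^2t_2]$. By (26), the two arcs contribute at most $M_N$. The integral along the real segment is real. Hence
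$$\Big|\int_{t_1r_k}^{t_2r_k}\operatorname{Im}\big(e^{\mathrm i\theta_k}\Phi(re^{\mathrm i\theta_k})\big)\,dr\Big|\le M_N.\tag{27}$$

*Step 3: averaging over the weight.* Integrate (25) over the directed rings with $t\in[t_1,t_2]$, and put $I_k=\int_{t_1}^{t_2}\phi(tr_k)\,dt$. Since $\|T_K(\bar\lambda)\|=\|T_K(\lambda)\|$, inequalities (24) and (27) give
$$(2-\gamma)\sum_kI_k\le21\sum_k\delta_kI_k+M_N.$$
Lemma 4 gives $m_1\Theta/r_k\le I_k\le m_2\Theta/r_k$. Also $\delta_k/r_k\le\pi/4$ and $\sum_k1/r_k\ge N\log N/(2\pi)$. Thus
$$(2-\gamma)\,m_1\frac{\log N}{2\pi}\le17m_2+\frac{M_N}{N\Theta}.$$
This fails if we first take $N$ large and then take $\Theta$ large. Both choices are independent of $K$, which proves the statement about rings.

On $\mathbb K$ the pairwise benchmarks are bounded away from zero. The additive term in (5) can therefore be absorbed into an arbitrarily small increase of $\gamma$. So Problem 1 has no solution on $\mathbb G_b$ with $\gamma<2$.

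For 2), divide the nodes into groups of sizes $n_1=\lfloor N/2\rfloor$ and $n_2=\lceil N/2\rceil$, containing nodes $1$ and $2$ respectively. Let $L_0$ be the Laplacian with a unit edge from each of these two nodes to every other member of its group. Put
$$L_t=tL_0+I-\mathbf 1\mathbf 1^T/N,\qquad c=e_1-e_2.$$
This graph is strongly connected. The first two rows of $L_0$ vanish, so $c^TL_t=c^T$. By (7) and (21),
$$J_K(L_t,c)=2\|T_K(1)\|^2\ge2\phi(1)\ge\frac1\pi\int_{\mathbb R}\frac{d\Omega}{\Omega^2+2}=\frac1{\sqrt2}.$$

As $t\to\infty$, we have $t^{-2}L_t^TL_t\to L_0^TL_0$. So $N-2$ singular values of $L_t$ tend to infinity. The right singular subspace of the other two converges to $\ker L_0$, which is spanned by the two group indicators.

Here $\phi\le1/2$, by taking $u=0$, and $\phi(\mu)\to0$ as $\mu\to\infty$, by Lemma 4. Formula (14) now gives
$$\limsup_{t\to\infty}J^*(L_t,c)\le\frac12\Big(\frac1{n_1}+\frac1{n_2}\Big)\le\frac9{4N}.$$
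Since $4/(9\sqrt2)>1/4$, any sufficiently large $t$ works. ∎

**Remark 5.** The factor $2$ is due entirely to the unknown weights. For one known ring, take $\Gamma$ in (17) to be a polynomial that makes $T$ the least-norm solution of (11) at each eigenvalue. Lemma 3 then gives scale-free protocols that approach $J^*$ on that ring. In contrast, the loss in 2) persists when the graph is known, because all agents must run the same protocol.

### D. One protocol for all undirected graphs

Assume now that $A$ is neutrally stable and that the usual regularity conditions hold:
$$D_z\text{ is injective},\quad\begin{pmatrix}A-sI&B\\C_z&D_z\end{pmatrix}\text{ is injective},\quad(A-sI\ \ E)\text{ is surjective},\qquad s\in\mathrm i\mathbb R.\tag{28}$$

Choose complex coordinates in which $A=\operatorname{diag}(\mathrm i\Omega_1I,\dots,\mathrm i\Omega_lI,A_s)$, with distinct $\Omega_k$ and $A_s$ Hurwitz. The corresponding blocks $C_k$ of $C$ are injective, and the blocks $E_k$ of $E$ are surjective. Hence
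$$P_kC_k^*C_kP_k=E_kE_k^*\tag{29}$$
has a unique positive semidefinite solution, and this solution is positive definite. Put $H_0=\operatorname{diag}(P_1,\dots,P_l,0)\,C^*$. By uniqueness and conjugate symmetry, $H_0$ is real in the original coordinates.

> **Protocol 3.** Use Protocol 2, with $F$ the optimal state feedback gain for $(A,B,C_z,D_z)$, and replace the equation for $\chi_i$ by
> $$\dot\chi_i=A\chi_i+Bu_i+H_0\Big(\zeta_i-C\sum_j\ell_{ij}\chi_j\Big).$$

**Theorem 4.** *Let Assumption 1 and (28) hold, let $A$ be neutrally stable, and let $C_z(sI-A)^{-1}E\ne0$. For all $\varepsilon,d>0$ there is one scale-free protocol $K$, of the form of Protocol 3, such that*
$$J_K(L,c)\le(1+\varepsilon)J^*(L,c)$$
*for every $N$, every connected undirected graph with $\max_i\ell_{ii}\le d$, and every $c\perp\mathbf 1$.*

*Proof.* In the mode system, $x-\chi$ has dynamics $A-\lambda H_0C$ and is unaffected by $w$. This matrix is block triangular. Its diagonal blocks are $A_s$ and $A_0-\lambda P_0C_0^*C_0$, where
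$$A_0=\operatorname{diag}(\mathrm i\Omega_kI),\qquad P_0=\operatorname{diag}(P_k),\qquad C_0=(C_1\ \cdots\ C_l).$$
As in [3], motions $e$ of the latter block satisfy
$$\tfrac d{dt}e^*P_0^{-1}e=-2(\operatorname{Re}\lambda)|C_0e|^2.$$
Since $(C_0,A_0)$ is observable, the block is Hurwitz for all $\lambda\in\mathbb C_+$. Thus Protocol 3 is scale-free. Formula (16) holds, with $K_0$ now denoting Protocol 3 with $w=0$.

We first show that $K_0$ is asymptotically optimal as $\lambda=\mu\downarrow0$. The last identity gives $\|C_0e\|_{L_2}^2=O(1/\mu)$. Choose $\tilde H$ with $A_0-\tilde HC_0$ Hurwitz and write
$$\dot e=(A_0-\tilde HC_0)e+(\tilde H-\mu P_0C_0^*)C_0e.$$
This gives $\|e\|^2_{L_2}=O(1/\mu)$. By the triangular structure,
$$m(\mu):=\int_0^\infty\big|e^{(A-\mu H_0C)t}\big|^2dt=O(1/\mu).$$

We also have $m(\mu)=O(\phi(\mu))$. If $A$ is not Hurwitz, then (28) implies condition (a) of Theorem 3, and Lemma 4 applies. If $A$ is Hurwitz, then $H_0=0$, so $m$ is constant, while $\phi(\mu)\ge\phi(1)>0$ for $\mu\le1$ by (21).

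Let $\Sigma_\mu$ be the covariance of $x-\chi$. Let $Y_\mu$ and $H_\mu$ be the error covariance and gain of the Kalman filter for the measurement $\mu y+v$. With $\Xi_\mu=I+\mu^2DD^*$,
$$H_\mu=\mu(Y_\mu C^*+ED^*)\Xi_\mu^{-1},\qquad AY_\mu+Y_\mu A^*+EE^*=H_\mu\Xi_\mu H_\mu^*.\tag{30}$$
Subtracting the covariance equations shows that $\tilde\Sigma=\Sigma_\mu-Y_\mu$ solves
$$(A-\mu H_0C)\tilde\Sigma+\tilde\Sigma(A-\mu H_0C)^*+(H_0-H_\mu)\Xi_\mu(H_0-H_\mu)^*=0.\tag{31}$$
Hence $Y_\mu\le\Sigma_\mu=O(1/\mu)$, so $\mu Y_\mu$ and $H_\mu$ are bounded.

Let $\bar Y$ be a limit point of $\mu Y_\mu$. Multiplying the Riccati equation by $\mu$ gives $A\bar Y+\bar YA^*=0$, so $\bar Y=\operatorname{diag}(\bar Y_1,\dots,\bar Y_l,0)$. For $k\le l$, the $k$th diagonal block of $AY_\mu+Y_\mu A^*$ vanishes. Passing to the limit in that block of (30) shows that $\bar Y_k$ solves (29). Therefore $H_\mu\to H_0$, and (31) gives $\tilde\Sigma=o(m(\mu))=o(\phi(\mu))$.

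Since $F$ is optimal, completion of squares gives
$$\|T_{K_0}(\mu)\|^2-\phi(\mu)=\operatorname{tr}\big(D_zF\tilde\Sigma F^*D_z^*\big).$$
For any $\epsilon>0$ there is thus $\mu_0>0$ with $\|T_{K_0}(\mu)\|\le(1+\epsilon)\phi(\mu)^{1/2}$ on $(0,\mu_0]$.

It remains to correct the other modes. Take a continuous $\vartheta:[0,\infty)\to[0,1]$ that vanishes near $0$ and equals $1$ for $\mu\ge\mu_0$. The function
$$T=(1-\vartheta)T_{K_0}+\vartheta T^{\rm opt}$$
satisfies (11) and $\|T(\mu)\|\le(1+\epsilon)\phi(\mu)^{1/2}$ for all $\mu>0$.

The associated $\Gamma$ in (17) vanishes near $0$. It is therefore a continuous function from $[0,2d]$ to the real elements of $\mathcal V$, and its Bernstein polynomials converge uniformly. Approximating their coefficients as in Lemma 3 gives a protocol with $\|T_K-T\|\le\epsilon\,\phi(2d)^{1/2}$ on $(0,2d]$. Since $\phi$ is nonincreasing,
$$\|T_K(\mu)\|^2\le(1+2\epsilon)^2\phi(\mu),\qquad0<\mu\le2d.$$
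All nonzero eigenvalues of the graphs in question lie in this interval. Choose $(1+2\epsilon)^2\le1+\varepsilon$, diagonalize $L$ and apply (14). ∎

Theorem 4 bounds a ratio. It is consistent with the coherence limits of [13], [14], because $J^*$ itself can grow with $N$.

## IV. Numerical example

Take the single integrator $\dot x_i=u_i+\omega_i$, $y_i=z_i=x_i$. The Kalman error variance is $1/\mu$, and low-pass approximations of $u=-(\mu y+v)$ approach this cost. Thus $\phi(\mu)=1/\mu$.

By (20), $T^\circ$ averages the closed loops of the static protocols $u_i=-k\zeta_i$ over $k>0$, with density $2/(\pi(1+k^2))$. Comparing (13) with $1/\mu=\frac2\pi\int_0^\infty(p^2+\mu^2)^{-1}dp$ identifies $\nu$, and gives
$$\|T^\circ(re^{\mathrm i\theta})\|^2=\frac4\pi\int_0^\infty\frac{dp}{|p+re^{\mathrm i\theta}|^2}=\frac{4\theta}{\pi\sin\theta}\,\phi(r).$$
The modal ratio rises from $4/\pi$ on the real axis to $2$ at the imaginary axis. A static protocol has modal cost $(1+k^2)/(2k\operatorname{Re}\lambda)$, which is smallest at $k=1$.

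The table evaluates these formulas on directed rings. Each entry is the cost summed over all pairs, divided by the centralized optimum.

| | $N=3$ | $N=20$ | $N\to\infty$ |
|---|---|---|---|
| Best static protocol | 1.15 | 3.35 | $\sim\pi N/(6\log N)$ |
| Protocol 2 with target $T^\circ$, as $\rho\to\infty$ | 1.33 | 1.59 | $2$ |

The static protocol is better on the smallest ring, but its loss grows without bound. Theorem 3 shows that the worst-case value $2$ in the second row is the best possible.

## V. Conclusion

We compared scale-free linear collaborative protocols with the optimal centralized linear controller, for all agents satisfying Assumption 1. In the limit of the tuning parameter, nothing is lost with exact measurements or on undirected graphs. With measurement noise, the worst-case loss over agents is exactly $2$ on balanced graphs and of order $N$ on general graphs with a spanning tree. For regular neutrally stable agents, one protocol is nearly optimal on all connected undirected graphs with a given degree bound.

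Two questions remain open. We have not bounded the order and message dimension that Protocols 2 and 3 need for a given accuracy. For individual agents outside the two classes of Theorem 3, the optimal ratio on balanced graphs is only shown to lie in $[1,2]$.
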